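# The exact penalty constant for adaptive quadratic functional estimation from weighted data

Claude

*Autonomous unpublished manuscript*

We study the penalized estimator of $\int f^2$ that Petsa and Sapatinas proposed for weighted samples. The weight $w$ is known and bounded away from $0$ and $\infty$, and the density $f$ is bounded and lies in a Haar Besov body. The estimator is known to be adaptive when the constant $\kappa$ in its penalty is large enough. For continuous $w$, we prove that the adaptive mean squared error bound holds on all these classes if and only if $\kappa\ge(4/\sqrt3)\sup w/\inf w$. At a fixed density of smoothness greater than $1/4$ there are two transitions, at an explicit value $\kappa_*$ and at $2\kappa_*$. Below $\kappa_*$ the error is of order $1/\log n$. Between $\kappa_*$ and $2\kappa_*$ the estimator has the efficient normal limit, but its mean squared error is $n^{-(\kappa/\kappa_*-1)^2+o(1)}$. Above $2\kappa_*$ it is also efficient in mean square. We further give a modified penalty whose exact constant is $4/\sqrt3$ for every such weight that is uniformly continuous.

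**Keywords:** adaptive estimation; Besov bodies; minimal penalty; moderate deviations; quadratic functional estimation; weighted distributions

## 1. Introduction

Let $f$ be a probability density function (p.d.f.) on $\mathbb R$. Suppose that, because of selection bias, the observations $Y_1,\dots,Y_n$ are independent with common p.d.f.

$$g(y)=\frac{w(y)f(y)}{\mu},\qquad \mu=\int wf,\tag{1}$$

where the weight function $w$ is known. The quantity to be estimated is $\theta=\int f^2$.

For direct data, that is, for constant $w$, Bickel and Ritov [1] showed that $\theta$ can be estimated at rate $n^{-1/2}$ above smoothness $1/4$ but not below it. Efromovich and Low [2] proved, in the Gaussian model, that adaptation to unknown smoothness costs a logarithmic factor in the rough case. Laurent and Massart [3] achieved adaptation by maximizing a penalized criterion, and Laurent [4] carried this method over to densities. Giné and Nickl [5] constructed an adaptive kernel estimator with an explicit sufficient threshold, and Klemelä [6] obtained sharp adaptive risk constants in Gaussian white noise. Petsa and Sapatinas [7] extended Laurent's estimator to model (1).

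The estimator of [7] maximizes over the partitions of mesh $1/D$ for every integer $D\le n^2/\log^3n$. Its risk bound requires the penalty constant to exceed an unspecified $\kappa_0$. Remark 2.5 of [7] notes that the inequality of Houdré and Reynaud-Bouret [8] bounds $\kappa_0$ from above, and leaves its calibration to simulation. We ask whether $\kappa_0$ has an exact value, how that value depends on the selection bias, and what the estimator does below it.

Minimal penalties were introduced by Birgé and Massart [9]. They have been determined for estimation of the density itself by Lerasle [10] and by Lacour and Massart [11], among others. In those problems the critical penalty offsets the expectation of a stochastic error. Here the error at each $D$ is essentially centred, so the answer depends on the joint extremes of nearly $n^2$ statistics built on non-nested partitions. We know of no earlier determination of the critical constants for this estimator.

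The mechanism is as follows. Two thirds of the variance of the degenerate part of the $D$th statistic is shared with all nearby values of $D$. The other third depends on the positions of the cell boundaries and decorrelates as $D$ moves through the integers. Maximizing over this third produces an almost deterministic upward shift, which gives the first transition. Rare excursions of the shared part give the second.

Section 2 recalls the estimator and states the results. Section 3 evaluates the critical constants in the examples of [7]. All proofs are in the Appendix.

## 2. Calibration of the penalized estimator of $\int f^2$ using weighted data

### 2.1. The estimator

The following assumption is in force throughout.

**Assumption 2.1.** *The weight $w$ is measurable, $w_1=\inf w>0$ and $w_2=\sup w<\infty$.*

Let $k_D(x,y)$ equal $1$ if $x$ and $y$ lie in the same cell $(m/D,(m+1)/D]$, $m\in\mathbb Z$, and $0$ otherwise. Put $\hat\mu=n/\sum_i w(Y_i)^{-1}$, $N_n=n^2/\log^3n$ and

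$$\hat\theta_D=\frac{\hat\mu^2D}{n(n-1)}\sum_{i\ne j}\frac{k_D(Y_i,Y_j)}{w(Y_i)w(Y_j)}.$$

For a fixed $\kappa>0$, the estimator of [7] is

$$\hat\theta=\max_{1\le D\le N_n}\{\hat\theta_D-\mathrm{pen}(D)\},\qquad \mathrm{pen}(D)=\frac\kappa n\sqrt{(\hat\theta_D+1)D\log(D+1)}.\tag{2}$$

For $\alpha,R,M>0$, let $\mathcal F(\alpha,R,M)$ consist of the p.d.f.'s $f\le M$ whose Haar coefficients satisfy $\sum_k\beta_{j,k}^2\le R^22^{-2j\alpha}$ for all $j\ge0$. Set $\rho_n=(\sqrt{\log n}/n)^{4\alpha/(1+4\alpha)}$. The adaptation property given by Theorem 2.1 of [7] for large $\kappa$ is

$$\sup_{f\in\mathcal F(\alpha,R,M)}\mathbb E(\hat\theta-\theta)^2=O(\rho_n^2+n^{-1})\quad\text{for all }\alpha,R,M>0.\tag{3}$$

### 2.2. The two critical constants at a fixed density

Define

$$V=\mu^2\int\frac{f^2}{w^2},\qquad \kappa_*=\frac2{\sqrt3}\sqrt{\frac V{1+\theta}},\qquad a_D=\frac{\sqrt{(1+\theta)D\log D}}n,\tag{4}$$

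and

$$\varphi=\frac{2\mu(f-\theta)}w,\qquad \sigma^2=\mathbb E\varphi^2(Y_1)=4\mu\int\frac{f(f-\theta)^2}w.$$

Write $P_n\varphi=n^{-1}\sum_i\varphi(Y_i)$. Let $f_D$ be obtained by averaging $f$ over each cell of mesh $1/D$, and put $b_D=\|f-f_D\|_2^2$ and $b_D^*=\sup_{D'\ge D}b_{D'}$.

**Theorem 2.1.** *Fix $f\in\mathcal F(\alpha,R,M)$ and let $r=\kappa/\kappa_*$.*

*(i) If $r<1$, then $(\log n)(\hat\theta-\theta)\to\sqrt{2(1+\theta)}\,(\kappa_*-\kappa)$ in probability.*

*(ii) If $r>1$, then*

$$|\hat\theta-\theta-P_n\varphi|\le(1+o_P(1))\min_{D\le N_n}\{b_D^*+(\kappa-\kappa_*)a_D\}+O_P(n^{-2/3}).\tag{5}$$

*If also $\alpha>1/4$, then $\sqrt n(\hat\theta-\theta)\to N(0,\sigma^2)$ in distribution.*

*(iii) If $r\le2$, then*

$$\mathbb E(\hat\theta-\theta)_+^2=n^{-(r-1)_+^2+o(1)}.$$

*If also $\alpha>1/4$, the same formula holds for $\mathbb E(\hat\theta-\theta)^2$.*

*(iv) If $r>2$, then $\mathbb E(\hat\theta-\theta-P_n\varphi)^2=O(\rho_n^2)+o(n^{-1})$. If also $\alpha>1/4$, then $n\mathbb E(\hat\theta-\theta)^2\to\sigma^2$.*

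*Remark 2.1.* Inequality (5) has leading constant one and involves only the excess $\kappa-\kappa_*$. The rest of the penalty is cancelled by the maximization. At $r=1$ the limit law is not determined by the theorem, and at $r=2$ the mean squared error is determined only up to a factor $n^{o(1)}$.

*Remark 2.2.* The thresholds cannot be reached by sharpening a deviation inequality for a single $D$. Even with exact Gaussian tails, a union bound gives $\sqrt3\,\kappa_*$ and $(3/\sqrt2)\kappa_*$ in place of $\kappa_*$ and $2\kappa_*$.

*Remark 2.3.* The variance $\sigma^2$ is the information bound. Indeed, $\theta=\int(g/w)^2/(\int g/w)^2$. Along $g(1+th)$, with $h$ bounded and centred, its derivative at $t=0$ is $2\int f(f-\theta)h=\mathbb E(\varphi h)(Y_1)$. Thus $\varphi$ is the efficient influence function.

Theorem 2.2 of [7] states the different value $4\mu\int f^3/w-4\theta^2$, because its proof holds $\mu$ fixed while differentiating. The two values agree for direct data. If $f$ is uniform and $w$ is not almost everywhere constant on its support, that value is positive whereas $\sigma^2=0$.

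### 2.3. The smallest constant that gives adaptation

**Theorem 2.2.** *Let $w$ be continuous. Then (3) holds if and only if*

$$\kappa\ge\kappa_0:=\frac4{\sqrt3}\,\frac{w_2}{w_1}.$$

*If $\kappa<\kappa_0$, there are a dyadic step density and an $\varepsilon>0$ such that $\mathbb E(\hat\theta-\theta)^2\ge n^{-1+\varepsilon}$ for all large $n$.*

For direct data, $\kappa_0=2.309\ldots$. The factor $w_2/w_1$ appears because the penalty is scaled by $1+\theta$ while the noise is scaled by $V$. It can be removed by estimating $V$ with

$$\hat V=\frac{\hat\mu^4}{n-1}\sum_{i\ne j}\frac{k_n(Y_i,Y_j)}{w^2(Y_i)w^2(Y_j)}.$$

**Theorem 2.3.** *Replace $\hat\theta_D+1$ by $\hat V+1$ in the penalty (2). Then Theorem 2.1 holds with $1+\theta$ replaced by $1+V$ in (4) and in part (i). If $w$ is uniformly continuous, the modified estimator satisfies (3) if and only if $\kappa\ge4/\sqrt3$.*

### 2.4. Other collections of partitions

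Let $\mathcal D\subset\mathbb N$ contain the powers of two, and suppose that for some $\gamma\in[0,1]$

$$|\mathcal D\cap(N/2,N]|=N^{\gamma+o(1)},\qquad N\to\infty.\tag{6}$$

The critical constants depend on $\mathcal D$ only through $\gamma$. Define

$$J_\gamma(r)=\begin{cases}\frac12(r-\sqrt\gamma)_+^2,&0\le r\le3\sqrt\gamma,\\[2pt] \frac13r^2-\gamma,&r\ge3\sqrt\gamma,\end{cases}
\qquad
r_\gamma=\begin{cases}1+\sqrt\gamma,&\gamma\ge1/4,\\[2pt] \sqrt{3\gamma+3/2},&\gamma\le1/4,\end{cases}$$

so that $J_\gamma(r_\gamma)=1/2$.

**Theorem 2.4.** *Restrict the maximum in (2) to $D\in\mathcal D$. Fix $f\in\mathcal F(\alpha,R,M)$ with $\alpha>1/4$, and let $r=\kappa/\kappa_*$.*

*(i) The convergence $\sqrt n(\hat\theta-\theta)\to N(0,\sigma^2)$ holds if $r>\sqrt\gamma$ and fails if $r<\sqrt\gamma$.*

*(ii) If $r\le r_\gamma$, then $\mathbb E(\hat\theta-\theta)^2=n^{-2J_\gamma(r)+o(1)}$. If $r>r_\gamma$, then $n\mathbb E(\hat\theta-\theta)^2\to\sigma^2$.*

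*Remark 2.4.* For dyadic partitions the two critical constants are $0$ and $\sqrt{3/2}\,\kappa_*$. The factor two in Theorem 2.1 resembles the rule of [9] that one should double the minimal penalty, but here it occurs only when $\gamma=1$.

## 3. Examples

The simulations in [7] use $\kappa=2$ and the weight $w(y)=y$, with its values truncated to $[10^{-40},40]$. Evaluating (4) for the five densities used there gives the following rounded values.

| Density | $\theta$ | $V$ | $\kappa_*$ | $2\kappa_*$ |
|---|---|---|---|---|
| $\chi^2_3$ | 0.159 | 131.8 | 12.3 | 24.6 |
| Beta(3,1) | 1.800 | 1.688 | 0.90 | 1.79 |
| Beta(5,4) | 1.740 | 2.014 | 0.99 | 1.98 |
| Beta(5,2) | 1.818 | 1.822 | 0.93 | 1.86 |
| Gamma(3,1) | 0.188 | 0.563 | 0.79 | 1.59 |

Thus $\kappa=2$ lies slightly above the second threshold in four cases. For $\chi_3^2$ it lies below the first, because $V$ diverges logarithmically as the lower truncation is removed. These comparisons are asymptotic, and we make no claim about the sample sizes simulated in [7].

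## Appendix. Proofs

We establish two lemmas and a proposition, and then deduce the theorems. The letters $c,C$ denote positive constants that may change between occurrences. Limits proved along arbitrary sequences of parameters are used as uniform statements.

Put $\Lambda=w_2/w_1$, $u=\mu/w$ and $v=uf$. Then

$$\Lambda^{-1}\le u\le\Lambda,\qquad ug=f,\qquad u^2g=v,\qquad V=\|v\|_2^2.$$

For a bounded symmetric kernel $H$, let

$$\pi H(x,y)=H(x,y)-\mathbb EH(x,Y_1)-\mathbb EH(Y_1,y)+\mathbb EH(Y_1,Y_2),$$

$$\zeta_N(H)=\sqrt N\binom n2^{-1/2}\sum_{i<j}\pi H(Y_i,Y_j).$$

We write $\ell=\sqrt{\log N}$, and $k^u$ for the kernel $u(x)k(x,y)u(y)$.

### A.1. A Gaussian comparison for polynomially small probabilities

The martingale representation used below is standard [12]. The combination of a smooth maximum with a replacement or interpolation argument comes from [13,14], and from [15] for martingales. We keep the errors multiplicative, since we need probabilities as small as $1/n$.

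**Lemma A.1.** *Fix $B\ge1$ and let $n^{1/4}\le N\le N_n$. Suppose that $g\le B$ and that the symmetric kernels $H_1,\dots,H_p$, $p\le N$, satisfy*

$$|H_k(x,y)|\le B\,\mathbb I\{|x-y|\le B/N\}.$$

*Both $g$ and the kernels may depend on $n$. Let $Z_k=\zeta_N(H_k)$, and let $G$ be a centred Gaussian vector such that $\operatorname{Cov}G-\operatorname{Cov}Z\to0$ uniformly over the entries. For fixed $x\in\mathbb R$ and $\tau,A>0$, and for large $n$,*

$$\mathbb P(\max Z_k>x\ell)\le N^{o(1)}\,\mathbb P(\max G_k>(x-\tau)\ell)+N^{-A},$$

$$\mathbb P(\max Z_k\le x\ell)\le N^{o(1)}\,\mathbb P(\max G_k\le(x+\tau)\ell)+N^{-A}.$$

*Both inequalities also hold with $Z$ and $G$ exchanged.*

*Proof.* Write $Z=\sum_{i=1}^n d_i$, where

$$d_{ik}=c_nS_{ik}(Y_i),\qquad S_{ik}(y)=\sum_{j<i}\pi H_k(y,Y_j),\qquad c_n=\sqrt N\binom n2^{-1/2}.$$

The $d_i$ are martingale differences. Their conditional covariance matrices $\Sigma_i$ have entries $c_n^2\langle S_{ik},S_{il}\rangle_{L^2(g)}$, and $\mathbb E\Sigma_i=(i-1)\binom n2^{-1}\operatorname{Cov}Z$. Put $\Gamma_i=(i-1)\binom n2^{-1}\operatorname{Cov}G$. The entries of $\operatorname{Cov}Z$ are bounded, so those of $\Gamma_i$ are $O(1/n)$.

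*Step 1: the increments.* Partition $\mathbb R$ into cells of length $1/N$. Their probabilities are at most $B/N$ and sum to one. For $m=\lceil eBnN^{-3/4}+4A+4\rceil$, the probability that some cell contains at least $m$ observations is therefore at most

$$N\Big(\frac{eBn}{Nm}\Big)^m\le N^{-A}.$$

If every cell contains fewer than $m$ of $Y_1,\dots,Y_{i-1}$, then $\sup_y|S_{ik}(y)|\le C(m+n/N)$. Whatever the value of $Y_i$, we then have

$$\|d_i\|_\infty\le\epsilon:=C(N^{-1/4}+\sqrt N/n)=o(1/\ell).\tag{A1}$$

*Step 2: the conditional covariances.* Take $H=H_k\pm H_l$ and $\psi_j=\pi H(\cdot,Y_j)$. In $L^2(g)$,

$$\|\psi_j\|^2\le C/N,\qquad \mathbb E\langle h,\psi_j\rangle^2\le C\|h\|^2/N^2\quad\text{for every }h.$$

The second bound holds because the integral operator with kernel $H$ has norm at most $C/N$ by Schur's test, and $\pi H$ is its compression to the centred functions.

Consider the martingale

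$$\mathcal M_i=\frac Nn\Big(\Big\|\sum_{j\le i}\psi_j\Big\|^2-i\,\mathbb E\|\psi_1\|^2\Big),$$

stopped when its modulus first exceeds $N^{-1/8}$. Before that time, $\|\sum_{j\le i}\psi_j\|^2\le Cn/N$. The stopped increments are thus bounded by $Cn^{-1/2}\le CN^{-1/4}$, and their conditional variances sum to at most $C(N^{-1}+n^{-1})\le CN^{-1/2}$.

For increments bounded by $a$ and total conditional variance at most $s$, Freedman's inequality [16] gives $\mathbb P(\max_i|\mathcal M_i|\ge t)\le2\exp\{-t^2/(2s+2at)\}$. Hence the probability of stopping is at most $2\exp(-cN^{1/8})$. By a union bound and polarization, outside an event of probability $o(N^{-A})$,

$$\max_{k,l}|(\Sigma_i-\Gamma_i)_{kl}|\le\delta/n\tag{A2}$$

for all $i$, where $\delta\to0$ is deterministic.

Let $\Omega_i$ be the event that the cell condition of Step 1 and (A2) hold at all indices up to $i$. These events decrease, $\Omega_i$ depends only on $Y_1,\dots,Y_{i-1}$, and $\mathbb P(\Omega_n^c)\le2N^{-A}$.

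*Step 3: the test function.* Let $\beta=2\ell/\tau$ and

$$F(z)=\beta^{-1}\log\sum_ke^{\beta z_k},\qquad q_k(z)=\frac{e^{\beta z_k}}{\sum_le^{\beta z_l}}.$$

Then $0\le F(z)-\max z_k\le\tau\ell/2$. Fix a smooth $\vartheta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,x-\tau/2]$ and to $0$ on $[x,\infty)$. The function $\Phi(z)=\exp\{-A\ell^2\vartheta(F(z)/\ell)\}$ satisfies

$$\mathbb I\{\max z_k>x\ell\}\le\Phi(z)\le\mathbb I\{\max z_k>(x-\tau)\ell\}+N^{-A}.\tag{A3}$$

For $j\le3$, the $j$th derivative of $F$ in direction $y$ is $\beta^{j-1}$ times the $j$th cumulant of $(y_k)$ under the probabilities $(q_k)$. Moreover, $\log\Phi$ and $\log q_k$ are $C\ell$-Lipschitz for $\|\cdot\|_\infty$. Differentiation gives $\sum_{k,l}|\partial_{kl}\Phi|\le C\ell^2\Phi$, and shows that the remainder in the second-order Taylor expansion of $\Phi(z+y)$ at $z$ has modulus at most

$$C\ell^3e^{C\ell\|y\|_\infty}\,\Phi(z)\sum_kq_k(z)|y_k|^3.\tag{A4}$$

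*Step 4: replacement.* Let $e_i\sim N(0,\Gamma_i)$ be independent of each other and of the data. Each has at most $N$ coordinates, of variance $O(1/n)$, and $\ell^2/\sqrt n\to0$. Hence $\mathbb Ee^{C\ell\|e_i\|_\infty}\to1$ for every fixed $C$. In particular, $\mathbb E\Phi(z+e_i)\ge\Phi(z)/2$.

Write $\mathbb E_{i-1}$ for expectation given $Y_1,\dots,Y_{i-1}$. On $\Omega_i$ we have $\mathbb E_{i-1}|d_{ik}|^3\le C\epsilon/n$. By (A1), (A2) and (A4), on $\Omega_i$ and for all $z$,

$$|\mathbb E_{i-1}\Phi(z+d_i)-\mathbb E\Phi(z+e_i)|\le\frac\eta n\,\mathbb E\Phi(z+e_i),$$

where $\eta=C(\ell^2\delta+\ell^3\epsilon+\ell^3n^{-1/2})=o(\log N)$.

Let $\Omega_0$ be the whole space and $m_i=\mathbb E[\Phi(d_1+\dots+d_i+e_{i+1}+\dots+e_n)\mathbb I_{\Omega_i}]$. Since $\Phi\le1$,

$$(1-\eta/n)m_{i-1}-\mathbb P(\Omega_{i-1}\setminus\Omega_i)\le m_i\le(1+\eta/n)m_{i-1}.$$

Iterating gives

$$e^{-2\eta}\,\mathbb E\Phi(G)-2N^{-A}\le\mathbb E\Phi(Z)\le e^{\eta}\,\mathbb E\Phi(G)+2N^{-A}.$$

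As $A$ is arbitrary, (A3) yields the upper-tail comparison in both directions. For the lower tails, take $\vartheta=0$ on $(-\infty,x+\tau/2]$ and $\vartheta=1$ on $[x+\tau,\infty)$. ∎

### A.2. The maximum over neighbouring partitions

Let $\lambda(s)=(1-|s|)_+$ and $\bar k(x,y)=\lambda(N(x-y))$. This is the cell indicator of mesh $1/N$ averaged over all shifts of the grid, as in Scott [17]. For $h\ge0$, define

$$\omega_h(t)=\sup_{|s|\le t}\|h(\cdot+s)-h\|_2,\qquad [k,k']_h=N\iint k(x,y)k'(x,y)h(x)h(y)\,dx\,dy.$$

**Lemma A.2.** *(a) Uniformly over $\mathcal F(\alpha,R,M)$, we have $b_D\le\omega_f^2(1/D)\le CD^{-c}$ for all $D$, and $b_D\le CD^{-2\alpha}$ when $D$ is a power of two.*

*(b) Let $N\to\infty$ and $D/N\to1$. Suppose that $h=h_N$ satisfies $\|h\|_2\le C$ and $\omega_h(2/N)\to0$. Then*

$$[k_D,k_D]_h=\|h\|_2^2+o(1),$$

*while $[k_D,\bar k]_h$ and $[\bar k,\bar k]_h$ both equal $\frac23\|h\|_2^2+o(1)$.*

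*(c) If in addition $h$ is fixed, $D'/N\to1$ and $|D-D'|\to\infty$, then $[k_D,k_{D'}]_h\to\frac23\|h\|_2^2$.*

*Proof.* (a) The dyadic bound follows from Parseval's identity. For $|t|\le2^{-j}$, summing the squared jumps of $f_{2^j}$ gives $\|f_{2^j}(\cdot+t)-f_{2^j}\|_2^2\le4|t|2^jM$. Thus $\omega_f(t)\le C(2^{-j\alpha}+\sqrt{t2^j})$, and we choose $2^j\asymp t^{-1/2}$. Finally,

$$b_D=\frac D2\iint k_D(x,y)\{f(x)-f(y)\}^2dx\,dy\le\omega_f^2(1/D).$$

(b) Substitute $y=x+s/N$, noting that only $|s|\le2$ contributes. Replacing $h(x)h(y)$ by $h^2(x)$ costs $O(\omega_h(2/N))$.

Let $\chi(t,s)=\mathbb I\{0<\{t\}+s\le1\}$, where $\{t\}$ is the fractional part. Almost everywhere, $k_D(x,x+s/N)=\chi(Dx,sD/N)$. This differs from $\chi(Dx,s)$ by $|N/D-1|$ in $L^1(ds)$, so we may use the latter. We have

$$\int\chi(t,s)\,ds=1,\qquad\int_0^1\chi(t,s)\,dt=\lambda(s),\qquad\int\lambda^2=\frac23.$$

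This proves the assertions for $[k_D,k_D]_h$ and $[\bar k,\bar k]_h$. For the mixed term, $\chi(Dx,s)-\lambda(s)$ has mean zero on each cell. Therefore

$$\Big|\int\{\chi(Dx,s)-\lambda(s)\}h^2(x)\,dx\Big|\le\|h^2-(h^2)_D\|_1\le4\|h\|_2\,\omega_h(1/D)\to0.$$

(c) Let $X$ have p.d.f. $h^2/\|h\|_2^2$. For every integer pair $(j,j')\ne(0,0)$, we have $|jD+j'D'|\to\infty$. By the Riemann–Lebesgue lemma, $(DX,D'X)$ modulo one converges in law to the uniform distribution on the torus. Thus $\mathbb E\,\chi(DX,s)\chi(D'X,s)\to\lambda^2(s)$ for each $s$. Dominated convergence completes the proof. ∎

Define

$$U_D=D\binom n2^{-1}\sum_{i<j}\pi k_D^u(Y_i,Y_j),\qquad W_D=\frac{nU_D}{\sqrt{\frac43VD\log D}}\quad(D\ge2),$$

so that $U_D=\kappa_*a_DW_D$.

**Proposition A.1.** *Fix a bounded p.d.f. $f$. Let $n^{1/3}\le N\le N_n$, and let $\mathcal A\subset(N/2,N]$ be a set of $N^{\gamma+o(1)}$ integers. For every fixed $r>0$,*

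$$\mathbb P\Big(\max_{D\in\mathcal A}W_D>r\Big)=N^{-J_\gamma(r)+o(1)}.\tag{A5}$$

*This probability tends to one if $r<\sqrt\gamma$.*

*The upper bound in (A5) also holds for uniformly bounded $f$ depending on $n$, with $V$ replaced in $W_D$ by a number $V^+\ge c$, provided that $v\le h$ for some $h$ as in Lemma A.2(b) with $\|h\|_2^2\le V^+$.*

*Proof.* Cut $(N/2,N]$ into $\lceil\log N\rceil$ equal intervals. For the upper bound it suffices to treat each interval separately. For the lower bounds, take the interval containing most elements of $\mathcal A$, and keep its first element and every $\lceil\log N\rceil$th one thereafter. This leaves $N^{\gamma+o(1)}$ elements.

In both cases, replace $N$ by the right endpoint of the interval. Then $D/N\to1$ uniformly, and

$$Z_D:=\frac{\zeta_N(k_D^u)}{\sqrt{2V/3}}=(1+o(1))\,\ell\,W_D,$$

where the $o(1)$ is deterministic. For the kernels of Lemma A.2, the one-variable conditional means are $O(1/N)$. Hence

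$$\operatorname{Cov}\big(\zeta_N(k^u),\zeta_N(k'^u)\big)=[k,k']_v+O(1/N).\tag{A6}$$

By Lemma A.1 and the continuity of $J_\gamma$, it suffices to prove the corresponding bounds for a Gaussian vector $G$ whose covariance matches that of $Z$ up to $o(1)$. Write $t=\sqrt\gamma$.

*Upper bound.* Let $\xi$ and $(\xi_D)$ be jointly centred Gaussian, with the covariances of

$$\frac{\zeta_N(\bar k^u)}{\sqrt{2V/3}}\qquad\text{and}\qquad\frac{\zeta_N((k_D-\bar k)^u)}{\sqrt{V/3}}.$$

Put $G_D=\xi+\xi_D/\sqrt2$. By (A6) and Lemma A.2(b), for fixed $a,b$,

$$\operatorname{Var}(a\xi+b\xi_D)\le a^2+b^2+o(1).\tag{A7}$$

This remains true with $V^+$, because $[k,k]_v\le[k,k]_h$. The upper bound uses nothing else.

For $r\le t$ there is nothing to prove. For $r\ge3t$, a union bound gives $N^{\gamma-r^2/3+o(1)}$. Suppose $t<r<3t$. The event $\xi>(r-t)\ell$ has probability at most $N^{-(r-t)^2/2+o(1)}$. On its complement, $G_D>r\ell$ implies

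$$(r-t)\xi+\sqrt2\,t\,\xi_D=2tG_D-(3t-r)\xi>\{(r-t)^2+2t^2\}\ell.$$

By (A7), this has probability at most $N^{-(r-t)^2/2-\gamma+o(1)}$. Summing over $D$ proves the upper bound.

*Lower bounds.* By (A6) and Lemma A.2, the retained $Z_D$ have variances $3/2+o(1)$ and mutual covariances $1+o(1)$. We may thus take $G_D=\xi+\xi_D/\sqrt2$ with independent standard normal variables. For $s=\min(t,r/3)$,

$$\mathbb P(\max G_D>r\ell)\ge\mathbb P(\xi>(r-s)\ell)\,\mathbb P(\max\xi_D>\sqrt2\,s\ell)$$

if $r\le 3t$, and the same inequality holds for any other real $s$. We use it with $s=\max(t,r/3)$. The right side is then

$$N^{-(r-s)_+^2/2-(s^2-\gamma)+o(1)}=N^{-J_\gamma(r)+o(1)}.$$

Finally, if $r<t$,

$$\mathbb P(\max G_D\le r\ell)\le\mathbb P\Big(\xi\le-\frac{t-r}2\ell\Big)+\mathbb P\Big(\max\xi_D\le\frac{t+r}{\sqrt2}\ell\Big)\le N^{-c}.$$

The lower-tail comparison in Lemma A.1 then shows that the probability in (A5) tends to one. ∎

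### A.3. Proofs of Theorems 2.1 and 2.4

We work with a collection satisfying (6). Theorem 2.1 concerns $\mathcal D=\mathbb N$, for which $\gamma=1$.

*Decomposition.* Let $\bar u=P_nu=\mu/\hat\mu$, which lies in $[\Lambda^{-1},\Lambda]$. With $P$ denoting the law of $Y_1$, put

$$L_D=2(P_n-P)\{u(f_D-f)\},\qquad T_n=\bar u^{-2}\{P_n\varphi-\theta(\bar u-1)^2\}.$$

Hoeffding's decomposition reads $\bar u^2\hat\theta_D=\theta-b_D+2(P_n-P)(uf_D)+U_D$. Consequently,

$$\hat\theta-\theta=T_n+R_n,\qquad R_n=\max_DQ_D,\qquad Q_D=\bar u^{-2}(U_D+L_D-b_D)-\mathrm{pen}(D).$$

Fourth-moment bounds for means of bounded variables give

$$\mathbb E(T_n-P_n\varphi)^2\le Cn^{-2},\qquad\mathbb ET_n^2\le Cn^{-1}.\tag{A8}$$

Also $\mathbb EU_D^2\le CD/n^2$, $\mathbb EL_D^2\le Cb_D/n$ and $\mathbb E\hat\theta_D\le C$. Choose a power of two $D\asymp(n^2/\log n)^{1/(1+4\alpha)}$. Since $R_n\ge Q_D$, Lemma A.2(a) gives

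$$\mathbb E(R_n)_-^2\le C\Big(D^{-4\alpha}+\frac{D\log n}{n^2}\Big)\le C\rho_n^2.\tag{A9}$$

*A good event.* Let $\mathcal E_n$ be the event on which

- $|\bar u-1|+|T_n|\le n^{-1/3}$;
- $|L_D|\le b_D/\log n+C(\log n)^2/n$ for all $D\le N_n$;
- $|U_D|\le C\sqrt{D\log n}/n$ for all $n^{1/3}<D\le N_n$.

For large $C$, we have $\mathbb P(\mathcal E_n^c)=O(n^{-6})$. The first condition is handled by Hoeffding's inequality. For the second, Bernstein's inequality gives $|L_D|\le C\{\sqrt{b_D\log n/n}+(\log n)/n\}$ outside probability $O(n^{-8})$. For the third, apply Lemma A.1 with $N=D$ and the two kernels $\pm k_D^u$. Then sum over $D$.

On $\mathcal E_n$, Lemma A.2(a) shows that $\hat\theta_D=\theta+o(1)$ uniformly for $n^{1/3}<D\le N_n$. In this range, therefore,

$$Q_D=\kappa_*a_D\{W_D-r+o(1)\}-(1+o(1))b_D+O\big((\log n)^2/n\big),\tag{A10}$$

with deterministic uniform bounds on the error terms. For $D\le n^{1/3}$, on $\mathcal E_n$ we have $Q_D\le C|U_D|+C(\log n)^2/n$, and

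$$\mathbb E\max_{D\le n^{1/3}}U_D^2\le Cn^{-4/3}.\tag{A11}$$

Since $R_n\le Cn^2$ always, $\mathcal E_n^c$ contributes $O(n^{-2})$ to $\mathbb E(R_n)_+^2$.

*Mean squared error.* Cover $(n^{1/3},N_n]$ by the $O(\log n)$ blocks $(N/2,N]$ with $N=2^{-j}N_n>n^{1/3}$. Fix $0<r'<r$. For large $n$, on $\mathcal E_n$, the first term of (A10) is positive only if $W_D>r'$, and it is at most $C\sqrt{N\log n}/n$. Proposition A.1 gives

$$\begin{aligned}\mathbb E(R_n)_+^2&\le Cn^{-4/3}+C\sum_N\frac{N\log n}{n^2}\,N^{-J_\gamma(r')+o(1)}\\&\le Cn^{-4/3}+n^{-2\min\{J_\gamma(r'),1\}+o(1)}.\end{aligned}\tag{A12}$$

Conversely, fix $r''>r$. Suppose that $\mathcal E_n$ holds and that $W_D>r''$ for some $D\in\mathcal D\cap(N_n/2,N_n]$. Then (A10) gives $\hat\theta-\theta\ge c/\log n$, because $a_D\asymp1/\log n$ while $b_D$ and $T_n$ are polynomially small. Hence

$$\mathbb P(\hat\theta-\theta\ge c/\log n)\ge n^{-2J_\gamma(r'')+o(1)}-O(n^{-6}).\tag{A13}$$

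If $J_\gamma(r)\le1/2$, let $r'\uparrow r$ and $r''\downarrow r$. Equations (A8), (A12) and (A13) yield

$$\mathbb E(\hat\theta-\theta)_+^2=n^{-2J_\gamma(r)+o(1)}.$$

If $J_\gamma(r)>1/2$, then (A12) yields $\mathbb E(R_n)_+^2=o(1/n)$. Now use (A8), (A9) and the fact that $\rho_n^2=o(1/n)$ for $\alpha>1/4$. This proves Theorem 2.1(iii)–(iv) and Theorem 2.4(ii).

*Convergence in distribution.* For every $\varepsilon>0$, summing (A5) over the blocks gives

$$\mathbb P\big(W_D\le\sqrt\gamma+\varepsilon\text{ for all }D\in\mathcal D\cap(n^{1/3},N_n]\big)\to1.\tag{A14}$$

If $r>\sqrt\gamma$, then (A10), (A11) and (A14) show that $(R_n)_+=O_P(n^{-2/3})$. For $\alpha>1/4$, the normal limit follows from (A8), (A9) and the central limit theorem for $P_n\varphi$.

If $r<\sqrt\gamma$, take $r<r''<\sqrt\gamma$ in the argument for (A13). By Proposition A.1, $\hat\theta-\theta\ge c/\log n$ with probability tending to one. This proves Theorem 2.4(i) and the last assertion of Theorem 2.1(ii).

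*The remaining assertions for $\mathcal D=\mathbb N$.* Suppose $r<1$. By (A10), (A11) and (A14),

$$R_n\le(\kappa_*-\kappa+o_P(1))\,a_{N_n}.$$

Proposition A.1, applied to the integers in $((1-1/\log n)N_n,N_n]$, gives the reverse inequality. Since $a_{N_n}\sim\sqrt{2(1+\theta)}/\log n$, part (i) follows.

Suppose $r>1$, and let $D_0$ attain the minimum in (5). By Lemma A.2(a), that minimum is $O(n^{-c})$, so $D_0=o(N_n)$. Put $D_1=\max(D_0,\lceil2n^{1/3}\rceil)$. Passing from $D_0$ to $D_1$ increases the minimized expression by at most $O(n^{-2/3})$. Apply Proposition A.1 and (A10) to the integers in $[D_1,(1+1/\log n)D_1]$ to obtain

$$R_n\ge-(1+o_P(1))\{b_{D_1}^*+(\kappa-\kappa_*)a_{D_1}\}-O_P\big((\log n)^2/n\big).$$

Together with $(R_n)_+=O_P(n^{-2/3})$ and (A8), this proves (5). ∎

### A.4. Proof of Theorem 2.2

Let $\kappa\ge4\Lambda/\sqrt3$, and let $f$ vary with $n$ in $\mathcal F(\alpha,R,M)$. Put

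$$h=\Lambda f,\qquad V^+=\Lambda^2(1+\theta)\frac M{1+M}.$$

Then $v\le h$, and $\|h\|_2^2\le V^+$ because $\theta\le M$. By Lemma A.2(a), the last part of Proposition A.1 applies.

Replacing $V$ by $V^+$ changes $\kappa_*$ into $(2\Lambda/\sqrt3)\sqrt{M/(1+M)}$, which does not depend on $f$. The corresponding ratio is

$$r\ge2\sqrt{1+1/M}>2.$$

With this replacement, (A8)–(A12) hold uniformly over the class. Choosing $2<r'<r$ gives $\mathbb E(R_n)_+^2=o(1/n)$ uniformly, and (3) follows from (A8) and (A9).

For necessity, fix a small $\varepsilon>0$. By continuity, choose a dyadic interval $I$ on which $w>w_2-\varepsilon$, and arbitrarily short dyadic intervals $I'$ on which $w<w_1+\varepsilon$. Let

$$f=(1-\varepsilon)\frac{\mathbb I_I}{|I|}+\varepsilon\frac{\mathbb I_{I'}}{|I'|}.$$

Then $\mu\ge(1-\varepsilon)(w_2-\varepsilon)$, and $\int_{I'}f^2/(1+\theta)\to1$ as $|I'|\to0$. Hence

$$\liminf_{|I'|\to0}\,2\kappa_*\ge\frac4{\sqrt3}\,\frac{(1-\varepsilon)(w_2-\varepsilon)}{w_1+\varepsilon}.$$

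If $\kappa<\kappa_0$, we can therefore fix such a density with $r<2$. Its Haar coefficients vanish beyond a finite level, so it belongs to $\mathcal F(1,R,M)$ for some $R$ and $M$. For that class, (3) requires a mean squared error of order $1/n$. Theorem 2.1(iii) gives instead the exponent $(r-1)_+^2<1$. ∎

### A.5. Proof of Theorem 2.3

The statistic $\bar u^4\hat V$ is a U-statistic with kernel $n\,u^2(x)k_n(x,y)u^2(y)$. By Lemma A.2(b) with $N=n$, its mean is $[k_n,k_n]_v=V+o(1)$. Its linear part is a mean of bounded centred variables. By Lemma A.1, its degenerate part is $O(\sqrt{\log n/n})$ outside probability $O(n^{-6})$.

We may thus add the condition $\hat V=V+o(1)$ to $\mathcal E_n$. Also $\hat V\ge0$ and $\mathbb E\hat V\le C$. These are the only properties of the random factor in the penalty that Section A.3 uses. Its arguments therefore apply with $1+V$ in place of $1+\theta$.

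If $w$ is uniformly continuous, then

$$\omega_v(t)\le\Lambda\,\omega_f(t)+\sqrt M\sup_{|s|\le t}\|u(\cdot+s)-u\|_\infty\to0\qquad(t\to0),$$

uniformly over $\mathcal F(\alpha,R,M)$. The preceding statements about $\hat V$ are then uniform as well. Put $M'=\Lambda^2M$, so that $V\le M'$. The sufficiency argument of Section A.4, with $h=v$ and $V^+=(1+V)M'/(1+M')$, proves (3) for $\kappa\ge4/\sqrt3$.

Finally, $V\ge\theta/\Lambda^2$ is unbounded over dyadic step densities. Thus $2\kappa_*=(4/\sqrt3)\sqrt{V/(1+V)}$ comes arbitrarily close to $4/\sqrt3$. Part (iii) of Theorem 2.1 for the modified estimator proves necessity. ∎
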